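\documentclass[reqno, 11pt]{amsart}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}
\hypersetup{colorlinks=true}
\usepackage[margin=1.1in]{geometry}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\numberwithin{equation}{section}

\newcommand{\lin}{\langle}
\newcommand{\rin}{\rangle}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Complexity of Stochastic Convex Feasibility]{The Complexity of the Stochastic Convex \\ Feasibility Problem under H\"{o}lderian Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a consistent system of convex constraints $f_\omega(x)\le 0$ indexed by a probability space, we determine how many minibatch iterations are needed to find a point at which all but a proportion $\Gamma$ of the constraints hold to within $\epsilon$. Renegar and Zhou bounded this number for a subgradient method with Polyak steps, and gave a better bound when a proportion $\Delta>\Gamma$ of the constraints exhibits H\"{o}lderian growth of degree $d$. We improve the latter bound, for the same method, by a factor of order $(\Delta/\Gamma)^{1/d}$ when minibatches are small. We then prove that in high dimension the new bound is optimal for every minibatch size, up to a factor depending only on $d$. The lower bound applies to randomized methods which store and reuse their samples and make arbitrarily many queries in parallel. Finally, we show that the optimal rate survives when the output must be certified with confidence $1-\alpha$, at an additive cost of order $\log(1/\alpha)/\Gamma$ samples.
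\end{abstract}

\maketitle

\section{{\bf Introduction}}

A system of convex inequalities can be so large that it is accessible only by sampling. In the stochastic convex feasibility problem, the inequalities $f_\omega(x)\le0$ are indexed by a probability space $(\Omega,\mathcal F,P)$, they have a common solution, and an algorithm draws a minibatch of $L$ of them in each iteration. Most work on the problem, from Polyak \cite{polyak2001} to Necoara and Nedi\'c \cite{necoara} and Chakraborty and Nedi\'c \cite{chakraborty}, measures progress by the expected violation or by the distance to the feasible set. Renegar and Zhou \cite{rz} ask instead for a point $x$ with
\begin{equation}\label{eqn.goal}
P\{\omega\mid f_\omega(x)\le\epsilon\}\ \ge\ 1-\Gamma .
\end{equation}

Their algorithm, $\mathtt{PolyakFM}$, takes a Polyak step for the most violated constraint in the minibatch. Suppose the functions are $M$-Lipschitz and the initial point is within distance $R$ of the feasible set, and write $p_\gamma=1-(1-\gamma)^L$, which is of order $\min\{1,L\gamma\}$. They prove that (\ref{eqn.goal}) is reached within an expected $(MR/\epsilon)^2/p_\Gamma$ iterations. They also consider systems in which, at distance $\delta$ from the feasible set, a proportion $\Delta>\Gamma$ of the constraints is violated by at least $\mu\delta^d$. For fixed $d>1$ their bound is then of order $M^2/(\mu^{2/d}\epsilon^{2-2/d}\,p_\Gamma)$, and for $d=1$ there is an additional logarithmic factor.

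We determine the true complexity. For fixed $d>1$, and apart from degenerate parameter values, it is of order
\begin{equation}\label{eqn.three}
\min\left\{\ \frac{M^2R^2}{\epsilon^2\,p_\Gamma}\ ,\quad
\frac{M^2}{\mu^{2/d}\,\epsilon^{2-2/d}\ p_\Gamma^{1-1/d}\,p_\Delta^{1/d}}\ ,\quad
\frac{M^{2d}}{\mu^2\,\epsilon^{2d-2}\,p_\Delta}\ \right\}.
\end{equation}
For $d=1$ and small $\epsilon$ it is of order $(M/\mu)^2\ln(MR/\epsilon)/p_\Delta$. Thus under quadratic growth, with $L=1$ and $\Delta$ constant, the bound $O(1/(\epsilon\Gamma))$ is replaced by $\Theta(\min\{1/(\epsilon\sqrt\Gamma),\,1/\epsilon^2\})$. These rates are attained by $\mathtt{PolyakFM}$ itself, which is told none of the parameters.

The upper bound is elementary. Far from the feasible set, progress comes from the common constraints supplied by growth, and the rare constraints need to be waited for only at the end. Most of the work lies in proving that nothing better is possible. Growth forces a fixed proportion of the constraints to be informative in every direction and at every scale, and one might expect a method that keeps its samples to exploit this. We construct systems on which it cannot.\footnote{As is usual for dimension-free bounds, the hard systems live in very high dimension. In low dimension, cutting-plane methods can be faster.}

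After a section of preliminaries, we prove three theorems: the upper bound (\S\ref{growth}), the matching lower bound (\S\ref{optimality}), and a version of the upper bound in which the output is certified (\S\ref{confidence}). Each statement is followed by remarks that compare it with earlier work.

\section{{\bf Basics}}\label{basics}

The setting is that of \cite{rz}. The functions $f_\omega$ are convex on a Euclidean space, and the set $X_\Omega$ of points satisfying all the constraints is nonempty. We write $\delta(x)=\dist(x,X_\Omega)$. Given the initial point $x_0$, let $z_0$ be its projection onto $X_\Omega$, and let $\mathcal B$ be the closed ball with center $z_0$ and radius $\delta(x_0)$. Every $f_\omega$ is assumed to be $M$-Lipschitz on a neighborhood of $\mathcal B$, and $R>0$ denotes any upper bound on $\delta(x_0)$. All functions and selections are taken to be measurable.

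For $\epsilon>0$ and $0<\Gamma<1$, call a point \emph{good} if it satisfies (\ref{eqn.goal}), and \emph{bad} otherwise. Since $1-L\gamma\le(1-\gamma)^L\le e^{-L\gamma}$, we have
\begin{equation}\label{eqn.p}
\tfrac12\min\{1,L\gamma\}\ \le\ p_\gamma\ \le\ \min\{1,L\gamma\}\qquad(0<\gamma\le1).
\end{equation}

The algorithm of Renegar and Zhou repeats the following operation, which we call a \emph{batch step}.
\vspace{2mm}

\noindent
\hspace*{1em} $\mathtt{PolyakFM}$ \quad (input: $x_0$ and $L$; for $k=0,1,2,\ldots$) \\
\hspace*{1em} 1) Draw $L$ fresh independent samples, and let $\omega$ be one for which $f_\omega(x_k)$ is largest. \\
\hspace*{1em} 2) Put $v_k=f_\omega(x_k)$. If $v_k\le0$, let $x_{k+1}=x_k$. \\
\hspace*{1em} 3) Otherwise choose $g\in\partial f_\omega(x_k)$ and let $x_{k+1}=x_k-v_k\,g/\|g\|^2$.
\vspace{2mm}

We need two simple facts. The first goes back to Polyak \cite{polyak1969}, and it holds whatever the size of the batch.

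\begin{prop}\label{prop.step}
All iterates lie in $\mathcal B$, and
\[
\delta(x_{k+1})^2\le\delta(x_k)^2-(\max\{v_k,0\}/M)^2 .
\]
Moreover, $f_\omega(x)\le M\delta(x)$ for all $x\in\mathcal B$ and all $\omega$.
\end{prop}

\noindent{\bf Proof:} Suppose $x_k\in\mathcal B$ and $v_k>0$. For $z\in X_\Omega$, convexity gives $\lin g,x_k-z\rin\ge v_k$, so
\[
\|x_{k+1}-z\|^2\le\|x_k-z\|^2-v_k^2/\|g\|^2\le\|x_k-z\|^2-(v_k/M)^2 .
\]
Apply this with $z=z_0$, and with $z$ the projection of $x_k$. For the last assertion, projection onto $X_\Omega$ is nonexpansive and fixes $z_0$, so it maps $\mathcal B$ into $\mathcal B$, where $f_\omega$ is $M$-Lipschitz. \hfill$\Box$

\begin{prop}\label{prop.wait}
Let $Y$ be a non-negative integer random variable with $\Prob(Y>j)\le(1-\gamma)^{Lj}$ for all integers $j\ge0$. Then $\E Y\le1/p_\gamma$, and $\E\,e^{uY}\le e^{3u/p_\gamma}$ for $0<u\le L\gamma/2$.
\end{prop}

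\noindent{\bf Proof:} The first claim follows by summing over $j$. For $w=L\gamma/2$ we have $\Prob(Y>j)\le e^{-2wj}$, so
\[
\E\,e^{wY}=1+(e^w-1)\sum_{j\ge0}e^{wj}\,\Prob(Y>j)\le1+e^w\le e^{w+\ln2}.
\]
By (\ref{eqn.p}), $w\le w/p_\gamma$ and $\ln 2\le2w/p_\gamma$. This proves the second claim for $u=w$, and Jensen's inequality extends it to $u<w$. \hfill$\Box$

\section{{\bf Growth}}\label{growth}

The following hypothesis is the one used in \cite[\S3]{rz}.
\begin{quote}
{\bf Growth Assumption:} For some $\mu>0$, $d\ge1$ and $0<\Delta\le1$, each $x\in\mathcal B\setminus X_\Omega$ satisfies $P\{\omega\mid f_\omega(x)\ge\mu\,\delta(x)^d\}\ge\Delta$.
\end{quote}

For $0<r\le R$, define
\[
G(r)=\Big(\frac M\mu\Big)^2\int_{r^2}^{R^2}s^{-d}\,ds,\qquad N(r)=\Big\lceil\Big(\frac{Mr}\epsilon\Big)^2\Big\rceil-1 .
\]
Roughly, $G(r)$ counts the useful steps needed to come within distance $r$ of $X_\Omega$ by growth, and $N(r)$ counts those needed to finish from there without it. The two kinds of steps have different waiting times, and the quantity that governs the problem is
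\begin{equation}\label{eqn.U}
U=\min_{0<r\le R}\left(\frac{\lceil G(r)\rceil}{p_\Delta}+\frac{N(r)}{p_\Gamma}\right).
\end{equation}
Let $A_1,A_2,A_3$ denote the three terms in (\ref{eqn.three}), in order, and put $\gamma=\min\{\Gamma,\Delta\}$. When growth is not assumed, we allow only $r=R$, so that $U=N(R)/p_\Gamma$, and we put $\gamma=\Gamma$.

\begin{thm}\label{thm.upper}
Let $\epsilon>0$ and $0<\Gamma<1$. The total number $W$ of indices $k\ge0$ for which the iterate $x_k$ of $\mathtt{PolyakFM}$ is bad satisfies
\begin{equation}\label{eqn.upper}
\E W\le U\qquad\textrm{and}\qquad\Prob\Big(W>3U+\frac{2t}{L\gamma}\Big)\le e^{-t}\quad(t>0).
\end{equation}
In particular, these bounds apply to the number of iterations needed to reach a good iterate. They remain valid if the batch sizes vary, provided each is at least $L$ and is decided before the batch is drawn.

If the Growth Assumption holds and $\epsilon<MR$, then
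\begin{equation}\label{eqn.explicit}
U\le\min\Big\{A_1,\ \frac1{p_\Delta}+(1+\Lambda)A_2,\ \frac1{p_\Delta}+\Lambda A_3\Big\},
\quad\textrm{where }\ \Lambda=\min\Big\{\frac1{d-1},\ 2\ln\frac{MR}\epsilon\Big\}.
\end{equation}
\end{thm}

\noindent{\bf Remarks:}
\begin{enumerate}

\item The bound $A_1$ is that of \cite[Theorem 2.1]{rz}, which here applies to all bad iterates and not only to those preceding the first good one. The term $A_2$ is smaller than its counterpart in \cite[Theorem 3.1]{rz} by the factor $(p_\Delta/p_\Gamma)^{1/d}$. This factor is of order $(\Delta/\Gamma)^{1/d}$ for $\Gamma<\Delta$ and $L\le1/\Delta$. The term $A_3$ does not involve $\Gamma$ at all. We also do not require $\Gamma<\Delta$.

\item When $A_2$ is the smallest term and $\Gamma<\Delta$, there are three regimes for minibatching. The speedup is linear in $L$ up to $L\approx1/\Delta$. It is then proportional to $L^{1-1/d}$ up to $L\approx1/\Gamma$, and after that it stops. By the next section, this behavior belongs to the problem and not to the algorithm.

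\item Each half of (\ref{eqn.U}) has antecedents. The count $N(r)$ is the argument of \cite{rz}. The count $G(r)$ is a standard way of deriving rates for the distance to the feasible set from an error bound; see \cite{necoara} for linear growth and \cite{yang} for general error bounds. In particular, for $d=1$ and $L=1$ a bound free of $\Gamma$ already follows from \cite[Theorem 2]{necoara}. The gain for $d>1$ comes from switching between the two counts at a radius $r$ with $\mu r^d=\epsilon\sqrt{p_\Gamma/p_\Delta}$. So steps for constraints violated by much less than $\epsilon$ are put to use.

\item Suppose $\epsilon\le MR/1024$ and $\mu R^{d-1}\le M/64$, as in the next section. For fixed $d>1$, $U$ is then of the same order as $\min\{A_1,A_2,A_3\}$. Indeed, $1/p_\Delta\le A_3$, and either $1/p_\Delta\le A_2$ or $A_1\le A_2$ (see (\ref{eqn.balance})), so (\ref{eqn.explicit}) gives one direction. Conversely, the expression minimized in (\ref{eqn.U}) is at least a multiple of $A_1$ if $r\ge R/2$, of $A_3$ if $r\le2\epsilon/M$, and, by (\ref{eqn.balance}), of $A_2$ in between.

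For $d=1$, $\Gamma\le\Delta$ and $\epsilon\le\mu^2R/M$, $U$ is of order $(M/\mu)^2\ln(MR/\epsilon)/p_\Delta$. To see the lower estimate, use the first term of (\ref{eqn.U}) for $r\le R\,(\epsilon/MR)^{1/4}$ and the second term for larger $r$.

\end{enumerate}

\noindent{\bf Proof of Theorem~\ref{thm.upper}:} Fix $r$ attaining the minimum in (\ref{eqn.U}). Call the step from $x_k$
\begin{itemize}
\item a \emph{far trial} if $\delta(x_k)>r$, successful if $v_k\ge\mu\,\delta(x_k)^d$;
\item a \emph{near trial} if $\delta(x_k)\le r$ and $x_k$ is bad, successful if $v_k>\epsilon$.
\end{itemize}
Every bad iterate gives a trial, so $W$ is at most the number of trials. Since $\delta(x_k)$ is non-increasing, the far trials come first; if $r=R$ there are none. Conditionally on the past, a far trial fails with probability at most $(1-\Delta)^L$, and a near trial with probability at most $(1-\Gamma)^L$. Larger batches only decrease these probabilities.

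By Proposition~\ref{prop.step}, a successful far trial reduces $\delta^2$ by at least $(\mu/M)^2\delta(x_k)^{2d}$. The integrand defining $G$ is at least $\delta(x_k)^{-2d}$ on the interval traversed, and therefore
\[
G(\delta(x_{k+1}))\ge G(\delta(x_k))+1,
\]
where $G(0)=\infty$. As $G(\delta(x_0))\ge0$, no far trial occurs after $\lceil G(r)\rceil$ of them have succeeded. A successful near trial reduces $\delta^2$ by at least $(\epsilon/M)^2$. After $N(r)$ such successes we have $\delta\le\epsilon/M$, so every constraint holds to within $\epsilon$ from then on, and no more trials occur.

Cut the sequence of far trials, and that of near trials, after each success. Padding with empty runs, we obtain $\lceil G(r)\rceil$ far runs followed by $N(r)$ near runs. Given the preceding runs, the length of a run satisfies the hypothesis of Proposition~\ref{prop.wait}, with parameter $\Delta$ or $\Gamma$ respectively. Conditioning successively gives $\E W\le U$, and $\E\,e^{uW}\le e^{3uU}$ for $u=L\gamma/2$. Markov's inequality completes the proof of (\ref{eqn.upper}).

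For (\ref{eqn.explicit}), note that $N(r)\le(Mr/\epsilon)^2$ and
\begin{equation}\label{eqn.G}
G(r)\le(M/\mu)^2\,r^{2-2d}\,\min\{1/(d-1),\ 2\ln(R/r)\}.
\end{equation}
The choices $r=R$ and $r=\epsilon/M$ give the first and third bounds. For the second, let $r_*=(\epsilon/\mu)^{1/d}(p_\Gamma/p_\Delta)^{1/(2d)}$, so that
\begin{equation}\label{eqn.balance}
\frac{(M/\mu)^2\,r_*^{2-2d}}{p_\Delta}=\frac{(Mr_*/\epsilon)^2}{p_\Gamma}=A_2 .
\end{equation}
If $\epsilon/M\le r_*\le R$, take $r=r_*$. If $r_*>R$ then $A_1\le A_2$, and if $r_*<\epsilon/M$ then $A_3\le A_2$. \hfill$\Box$

\section{{\bf Optimality}}\label{optimality}

We compare $\mathtt{PolyakFM}$ with a much more powerful class of algorithms. An \emph{$(L,Q)$-method} starts from $x_0=0$ and knows all the parameters. In each iteration it draws $L$ fresh samples and then submits $Q$ queries $(\omega,x)$ in parallel, where $\omega$ is any sample drawn so far and $x$ is any point. For each query it receives $f_\omega(x)$ and a subgradient. After $n$ iterations it outputs a point. Its choices may depend on everything it has seen and on private randomness, and it is defined in every dimension. We refer to the query points and the output as the points \emph{produced}. Note that $\mathtt{PolyakFM}$ is an $(L,L)$-method.

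\begin{thm}\label{thm.lower}
There is a universal constant $c>0$ with the following property. Let $d\ge1$, $0<\Gamma<1$ and $\Gamma\le\Delta\le1$, and assume
\[
\epsilon\le MR/1024,\qquad\mu R^{d-1}\le M/64 .
\]
For all $L,Q\ge1$, every $n\le c^d\,U$ and every $(L,Q)$-method, there is a finite system of $M$-Lipschitz convex constraints, with a choice of subgradients, such that $\delta(x_0)\le R$, the Growth Assumption holds, and with probability at least $1/2$ all points produced in $n$ iterations are bad.
\end{thm}

\noindent{\bf Remarks:}
\begin{enumerate}

\item Thus Theorem~\ref{thm.upper} is optimal, up to a factor depending only on $d$, in $\epsilon,\Gamma,\Delta,\mu,M,R$ and $L$ simultaneously. Taking $d=\Delta=1$ and $\mu$ small gives $U\ge A_1/8$. So the bound of \cite[Theorem 2.1]{rz} is also optimal, for every $L$, when growth is not assumed.

\item The two numerical hypotheses exclude only a constant range. The problem is trivial if $\epsilon\ge MR$, and growth at distance $R$ forces $\mu R^{d-1}\le M$. The condition $\Gamma\le\Delta$, which covers the range studied in \cite{rz}, is used only to exclude the case $L\Delta\le1/8<L\Gamma$. We do not know whether $U$ is optimal in that case. We have made no attempt to optimize $c$.

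\item If $L\Delta\le1/8$, the proof applies even when each sampled function is revealed in full. In particular, for $d=1$ the factor $\ln(MR/\epsilon)$ is needed in the number of \emph{samples}, although one might hope to use the same samples at every scale.

\item For a single function, lower bounds under H\"{o}lderian growth go back to Nemirovskii and Nesterov \cite{nn}. Chadha, Cheng and Duchi \cite{chadha} prove lower bounds on linear rates of convergence for interpolation problems, under a related growth condition. Neither work concerns the criterion (\ref{eqn.goal}), and we know of no earlier lower bound exhibiting the interplay of $\Gamma$ and $\Delta$.

Our proof borrows three ideas. The part of a solution that has not been measured cannot be estimated, as in noiseless regression (cf.\ \cite{chadha}). Difficult constraints are given total mass of order $\Gamma$, as in the lower bound of Ehrenfeucht et al.\ \cite{ehkv} for learning. A chain of random orthogonal directions is uncovered only one link per iteration, as in Nemirovski \cite{nem} and its successors \cite{ws,bubeck}.

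\end{enumerate}

There are two constructions. The first shows that many samples are needed. Its constraints measure projections which act on different factors of a tensor product. Each sample then reveals a fixed fraction of what is still unknown, and the unknown part is never exhausted.

Let $m\ge2$, $m'\ge1$, $J\ge1$ and $D_0\ge1$ be integers, and let
\[
H=(\R^m)^{\otimes J}\otimes(\R^{m'})^{\otimes J}\otimes\R^{D_0},\qquad D=\dim H .
\]
For $1\le j\le J$ and $\sigma\in\{\pm1\}^m$, let $\Pi_{j,\sigma}$ act as $\sigma\sigma^T/m$ on the $j$-th factor $\R^m$, and as the identity on all other factors. Similarly, let $\Pi'_j$ act as $e_1e_1^T$ on the $j$-th factor $\R^{m'}$. These are orthogonal projections. Given $\beta\ge0$ with $\beta+2\Gamma\le1$, a sample $\omega$ specifies
\[
\Pi_\omega=\begin{cases}
\Pi_{j,\sigma}\ \textrm{ with $(j,\sigma)$ uniform,}&\textrm{with probability }\beta,\\
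\Pi'_j\ \textrm{ with $j$ uniform,}&\textrm{with probability }2\Gamma,\\
0&\textrm{otherwise.}
\end{cases}
\]
For $y\in H$, define the $M$-Lipschitz convex functions $h_\omega(x)=M\|\Pi_\omega(x-y)\|$. As subgradient we use the gradient, or $0$ where $h_\omega$ vanishes. Values and subgradients then depend on $y$ only through $\Pi_\omega y$.

\begin{prop}\label{prop.tensor}
{\rm (a)} For all $x,y\in H$ we have $P\{\omega\mid h_\omega(x)\ge M\|x-y\|/(2\sqrt m)\}\ge\beta/6$.

{\rm (b)} Let $S\ge0$ and $q\ge1$ be integers, let $a>0$, and assume
\begin{equation}\label{eqn.tensor}
32\,\Gamma S\le m',\qquad(Ma)^2e^{-16\beta S/m}\ge4m'\epsilon^2 .
\end{equation}
Then $J$ and $D_0$ can be chosen so that the following holds. Let $y$ be uniform on the sphere of radius $a$ in $H$. Suppose $q$ points are computed from $S$ independent samples $\omega$, the corresponding vectors $\Pi_\omega y$, and independent randomness. Then with probability at least $5/8$, all $q$ points are bad for the system $h_\omega\le0$.
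\end{prop}

\noindent{\bf Proof:} (a) Fix $j$. Write $x-y$ as a matrix $V$ whose $m$ rows correspond to the $j$-th factor $\R^m$, and let $C=VV^T$. Then $\|\Pi_{j,\sigma}(x-y)\|^2=\sigma^TC\sigma/m$ and $\tr C=\|x-y\|^2$. As $C$ is positive semidefinite,
\[
\E\,\sigma^TC\sigma=\tr C,\qquad\E\,(\sigma^TC\sigma)^2=(\tr C)^2+2\sum_{i\ne k}C_{ik}^2\le3(\tr C)^2 .
\]
By the Paley--Zygmund inequality, $\sigma^TC\sigma\ge\frac14\tr C$ with probability at least $3/16>1/6$.

(b) Take $J=16S^2+1$. Let $s_1$ and $s_2$ be the numbers of samples of the first and second kinds. By Markov's inequality, each of the events $s_1>8\beta S$ and $s_2>m'/2$ has probability at most $1/8$. Two samples carry the same index $j$ with probability at most $1/16$. Condition on samples for which none of these three events occurs.

The sampled projections act on different factors. Hence their common kernel $K$ has dimension $\theta D$, where
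\[
\theta=(1-1/m)^{s_1}(1-1/m')^{s_2}\ \ge\ \tfrac12e^{-16\beta S/m}\ \ge\ 2m'\Big(\frac\epsilon{Ma}\Big)^2 .
\]
Let $j$ be an index carried by none of the samples. The subspace $K_j=K\cap\mathrm{range}(\Pi'_j)$ has dimension $\theta D/m'$. Let $x$ be one of the $q$ points, and choose a unit vector $u\in K_j$ such that the projection of $x$ onto $K_j$ is a multiple of $u$. Writing $\Pi_{K_j}$ for that projection, we have
\begin{equation}\label{eqn.line}
\|\Pi'_j(x-y)\|^2\ \ge\ \|\Pi_{K_j}(x-y)\|^2\ \ge\ \|\Pi_{K_j}y\|^2-\lin u,y\rin^2 .
\end{equation}

The point $x$, and hence $u$, depends on $y$ only through its component in $K^\perp$. Given that component, the component of $y$ in $K$ is uniform on a sphere of radius at most $a$. Thus $\E\lin u,y\rin^2\le a^2/(\theta D)$. Also, $\|\Pi_{K_j}y\|^2$ has mean $a^2\theta/m'\ge2(\epsilon/M)^2$ and variance at most $a^4/D$.

The lower bound on $\theta$ does not depend on $D_0$, and there are at most $qJ$ pairs $(x,j)$. So for $D_0$ large, the inequalities of Markov and Chebyshev show that, with probability at least $15/16$, the right side of (\ref{eqn.line}) exceeds $(\epsilon/M)^2$ for all pairs. In that case each point violates by more than $\epsilon$ a set of constraints of mass at least $2\Gamma(1-S/J)>\Gamma$. The exceptional events have total probability at most $3/8$. \hfill$\Box$
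\vspace{2mm}

The second construction shows that many iterations are needed, however large the minibatches. It is a single function with linear growth toward a point $z$, which reveals nothing about a component $y$ of $z$ until a long chain has been traversed. This lets us combine it with the first construction.

Let $0<\lambda\le M/64$ and $0<r\le\rho/16$. Put
\[
\ell=\lfloor(M/(64\lambda))^2\rfloor,\qquad T=\lfloor\log_4(\rho/r)\rfloor,\qquad r_t=4^{-t}\rho\quad(1\le t\le T).
\]
Then $r_T\ge r$. Moreover $\ell\ge2^{-13}(M/\lambda)^2$ and $T\ge\frac13\ln(\rho/r)$, so
\begin{equation}\label{eqn.length}
\ell T>2^{-15}(M/\lambda)^2\ln(\rho/r).
\end{equation}
Divide the indices $1,\ldots,\ell T$ into $T$ consecutive blocks of length $\ell$. For $i$ in block $t$, fix numbers $b_i\in[r_t/(2\sqrt\ell),\,r_t/\sqrt\ell]$ which strictly decrease within the block.

We work in $\R^{D'}\oplus H$, where $H$ is any Euclidean space. Given orthonormal vectors $w_1,\ldots,w_{\ell T}$ in $\R^{D'}$ and $y\in H$ with $\|y\|\le r$, let
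\[
z=y+\sum_{i=1}^{\ell T}b_iw_i,\qquad c_t=\sum_{i\le\ell(t-1)}b_iw_i .
\]
By orthogonality, for $t\le s\le T$,
\begin{equation}\label{eqn.centers}
\|c_s-c_t\|^2\le\|z-c_t\|^2\le r^2+r_t^2+\cdots+r_T^2\le4r_t^2 .
\end{equation}
In particular $\|z\|\le\rho/2$. Define
\begin{align*}
\varphi_0(x)&=M(\|x\|-\rho),\\
\varphi_i(x)&=\lambda(\|x-c_t\|-2r_t)+\tfrac M2(b_i-\lin w_i,x\rin)\qquad\textrm{for $i$ in block $t$},\\
\varphi_\infty(x)&=\lambda\|x-z\| .
\end{align*}
Let $F$ be the maximum of all these functions, and let $F_k=\max\{\varphi_0,\ldots,\varphi_k\}$. Then $F$ is convex and $M$-Lipschitz, $F(z)=0$, and $F(x)\ge\lambda\|x-z\|$ everywhere. The function $F_k$ involves neither $y$ nor any $w_i$ with $i>k$.

\begin{prop}\label{prop.chain}
There is $\eta>0$, independent of $D'$, $y$ and the $w_i$, with the following property. Let $1\le k\le\ell T$, and suppose that either $\|x\|>7\rho$ or $|\lin w_i,x\rin|\le\eta$ for all $i\ge k$. Then $F_k(x)>\lambda r$, and $F_k(x)>\varphi_i(x)$ for all $i>k$, including $i=\infty$.
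\end{prop}

\noindent{\bf Proof:} If $\|x\|>7\rho$, then $\varphi_0(x)>\lambda r$, and for every $i\ge1$,
\[
\varphi_i(x)\le\tfrac34M(\|x\|+\rho)<\varphi_0(x).
\]

For the other case, take $\eta$ smaller than $\lambda r/M$ and smaller than half of every gap between the $b_i$ in a block. Let $k$ be in block $t$. If $i>k$ is in the same block, then $\varphi_k(x)-\varphi_i(x)\ge\frac M2(b_k-b_i-2\eta)>0$. Now put $\zeta=Mr_t/(8\sqrt\ell)$, which is at least $8\lambda r_t$. We have
\[
\varphi_k(x)\ \ge\ \lambda\|x-c_t\|-2\lambda r_t+2\zeta-M\eta/2\ >\ \lambda r .
\]
If $i$ is in a later block, then $\frac M2b_i\le\zeta$. So for such $i$, and for $i=\infty$, (\ref{eqn.centers}) gives
\[
\varphi_i(x)\ \le\ \lambda\|x-c_t\|+2\lambda r_t+\zeta+M\eta/2 .
\]
Hence $\varphi_k(x)-\varphi_i(x)\ge4\lambda r_t-M\eta>0$. \hfill$\Box$
\vspace{2mm}

Together, the constructions settle the case of linear growth.

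\begin{prop}\label{prop.linear}
Let $0<\Gamma<1$, $\Gamma\le\Delta\le1$, $0<\nu\le M/64$ and $64\epsilon/M\le r\le\rho/16$. If
\begin{equation}\label{eqn.n}
n\le2^{-19}\min\left\{\frac{(M/\nu)^2\ln(\rho/r)}{p_\Delta},\ \frac{(Mr/\epsilon)^2}{p_\Gamma}\right\},
\end{equation}
then the conclusion of Theorem~\ref{thm.lower} holds with $(R,\mu,d)$ replaced by $(\rho,\nu,1)$.
\end{prop}

\noindent{\bf Proof:} It suffices to give a random system on which the method fails with probability at least $1/2$, since some realization then does the same. Let $S=nL$, $q=nQ+1$ and $m'=\max\{1,\lceil32\Gamma S\rceil\}$. If $L\Gamma\le1/8$, then (\ref{eqn.p}) and (\ref{eqn.n}) give $\Gamma S\le2np_\Gamma\le2^{-18}(Mr/\epsilon)^2$. Since $Mr/\epsilon\ge64$, it follows that
\begin{equation}\label{eqn.mprime}
4m'\epsilon^2\le(Mr)^2\qquad\textrm{if }L\Gamma\le1/8 .
\end{equation}

\emph{Case 1: $L\Delta\le1/8$.} Then also $L\Gamma\le1/8$. Use $f_\omega=h_\omega$, with $a=\rho$, $\beta=6\Delta$ and $m=\lfloor(M/\nu)^2/4\rfloor$. Note that $\beta+2\Gamma\le1$. By Proposition~\ref{prop.tensor}(a), $X_\Omega=\{y\}$ and the Growth Assumption holds with $(\nu,1,\Delta)$. We have $m\ge(M/\nu)^2/8$ and $\Delta S\le2np_\Delta\le2^{-18}(M/\nu)^2\ln(\rho/r)$. Therefore $16\beta S/m\le2\ln(\rho/r)$. With (\ref{eqn.mprime}) this gives (\ref{eqn.tensor}), and Proposition~\ref{prop.tensor}(b) finishes the case.

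\emph{Case 2: $L\Gamma\le1/8<L\Delta$.} Construct $H$ and $h_\omega$ with $a=r$, $\beta=0$ and $m=2$. Then (\ref{eqn.tensor}) holds by (\ref{eqn.mprime}), and we choose $J$, $D_0$ and $y$ as in Proposition~\ref{prop.tensor}(b). Extend $h_\omega$ to $\R^{D'}\oplus H$ by ignoring the first component. Construct $F$ with $\lambda=\nu$, with this $y$, and with an independent, uniformly random orthonormal family $(w_i)$. Let
\[
f_\omega=\max\{h_\omega,F\}.
\]
A query returns a fixed subgradient of the first function attaining the maximum in the list $h_\omega,\varphi_0,\varphi_1,\ldots,\varphi_\infty$. Here $X_\Omega=\{z\}$, $\|z\|\le\rho$, and every constraint satisfies $f_\omega(x)\ge\nu\|x-z\|$. Since $p_\Delta\ge1/16$, (\ref{eqn.length}) and (\ref{eqn.n}) give $n<\ell T$.

Consider a \emph{simulated} run, with the same samples and private randomness, in which the queries of iteration $k$ are answered using $\max\{h_\omega,F_k\}$. Regard the output as belonging to iteration $n+1\le\ell T$. The points of iteration $k$ are determined by $w_1,\ldots,w_{k-1}$ and by data independent of the family $(w_i)$. Given these, each $w_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension at least $D'-\ell T$. So any such point with $\|x\|\le7\rho$ satisfies
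\[
\Prob(|\lin w_i,x\rin|>\eta)\le\frac{49\rho^2}{\eta^2(D'-\ell T)}\qquad(i\ge k).
\]
Take $D'$ large. Then, with probability at least $7/8$, every point of every iteration $k$ of the simulated run satisfies the hypothesis of Proposition~\ref{prop.chain} for that $k$. On this event the simulated answers are the true ones, so by induction the two runs coincide. Furthermore,
\begin{equation}\label{eqn.Fbig}
F(x)>\lambda r\quad\textrm{for every point $x$ produced.}
\end{equation}

The simulated run depends on $y$ only through the vectors $\Pi_\omega y$ of the samples drawn. We may therefore apply Proposition~\ref{prop.tensor}(b) to the $H$-components of its points, counting the $w_i$ as independent randomness. With probability at least $5/8$ its points are all bad for $(h_\omega)$, and hence for $(f_\omega)$. So the true run fails with probability at least $5/8-1/8=1/2$.

\emph{Case 3: $L\Gamma>1/8$.} Now $p_\Delta\ge p_\Gamma\ge1/16$. Let the system consist of $F$ alone, with $H=\{0\}$ and $\lambda=\max\{\nu,\epsilon/r\}\le M/64$. Using the first or the second term of (\ref{eqn.n}), according to the value of $\lambda$, we again get $n<\ell T$ from (\ref{eqn.length}). The simulation argument of Case 2 gives (\ref{eqn.Fbig}) with probability at least $7/8$. Since $\lambda r\ge\epsilon$, all points produced are then bad. \hfill$\Box$
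\vspace{2mm}

\noindent{\bf Proof of Theorem~\ref{thm.lower}:} Define $r_0$ by $(Mr_0/\epsilon)^2/p_\Gamma=U/256$, and let $r=\max\{r_0,64\epsilon/M\}$. Since $U\le A_1$ and $\epsilon\le MR/1024$, we have $r\le R/16$. The number $N(r/64)/p_\Gamma$ is zero if $r=64\epsilon/M$, and is at most $U/256$ if $r=r_0$. Substituting $r/64$ in (\ref{eqn.U}), we conclude that
\begin{equation}\label{eqn.both}
U\le\frac{2\lceil G(r/64)\rceil}{p_\Delta}\qquad\textrm{and}\qquad U\le\frac{256\,(Mr/\epsilon)^2}{p_\Gamma}.
\end{equation}

Let $\rho=\min\{R,\,16re^{1/(d-1)}\}$, with $\rho=R$ if $d=1$, and let $\nu=\mu\rho^{d-1}$. Then $r\le\rho/16$ and $\nu\le M/64$. Because $\nu\delta\ge\mu\delta^d$ for $0\le\delta\le\rho$, a system with $\delta(x_0)\le\rho$ and growth $(\nu,1,\Delta)$ also has growth $(\mu,d,\Delta)$. So it only remains to verify (\ref{eqn.n}).

We have $(64\rho/r)^{2d-2}\le e^2\,2^{20(d-1)}$. We also have
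\[
\min\{1/(d-1),\ 2\ln(64R/r)\}\le5\ln(\rho/r),
\]
using the second term and $R/r\ge16$ when $\rho=R$, and the first term otherwise. Hence (\ref{eqn.G}) gives
\[
\lceil G(r/64)\rceil\le38\cdot2^{20(d-1)}\,(M/\nu)^2\ln(\rho/r).
\]
By (\ref{eqn.both}), every $n\le2^{-27d}\,U$ satisfies (\ref{eqn.n}). \hfill$\Box$

\section{{\bf Confidence}}\label{confidence}

Theorem~\ref{thm.upper} does not tell the user which iterates are good. For that purpose Renegar and Zhou \cite[\S4]{rz} draw about $\ln(2k^2/\alpha)/\Gamma$ samples in iteration $k$, where $\alpha$ is an allowed probability of error. This charges more than $1/\Gamma$ samples to every step, and so forfeits the gain of \S\ref{growth}. We retain the gain by auditing only occasional iterates, chosen at random. As in \cite{rz}, the accuracy $\epsilon$ is not an input.
\vspace{2mm}

\noindent
\hspace*{1em} $\mathtt{auditedPFM}$ \quad (input: $x_0$, $L$, $0<\Gamma<1$, $0<\alpha<1$; for stages $i=1,2,\ldots$) \\
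\hspace*{1em} 1) Let $n_i=\lceil\frac8{L\Gamma}\ln\frac{2i^2}\alpha\rceil$, and draw $\tau_i$ uniformly from $\{0,\ldots,n_i-1\}$. \\
\hspace*{1em} 2) Make $\tau_i$ batch steps with $L$ samples each, and call the resulting point $y_i$. \\
\hspace*{1em} 3) Draw $s_i=n_iL$ fresh samples, and let $\epsilon_i$ be the $(\lfloor\Gamma s_i/2\rfloor+1)$-th largest of their \\
\hspace*{2.3em} values at $y_i$. Report the pair $(y_i,\epsilon_i)$. \\
\hspace*{1em} 4) Make one batch step from $y_i$, using these $s_i$ samples as the batch.
\vspace{2mm}

Steps 3 and 4 are counted as $n_i$ iterations, so that every iteration uses $L$ samples. A report is \emph{correct} if $P\{\omega\mid f_\omega(y_i)\le\epsilon_i\}\ge1-\Gamma$.

\begin{thm}\label{thm.conf}
With probability at least $1-\alpha$, all reports of $\mathtt{auditedPFM}$ are correct. For any $\epsilon>0$, let $I$ be the first stage with $\epsilon_I\le\epsilon$. The expected number of iterations in stages $1,\ldots,I$ is at most
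\begin{equation}\label{eqn.conf}
160\,U+112\Big\lceil\frac8{L\Gamma}\ln\frac2\alpha\Big\rceil .
\end{equation}
Moreover, $I\le N(R)+1$ always. If the Growth Assumption holds with $\Gamma<\Delta$ and all reports are correct, then $I\le1+\min_{0<r\le R}(\lceil G(r)\rceil+N(r))$.
\end{thm}

\noindent{\bf Remarks:}
\begin{enumerate}

\item Fix $d>1$, take $L=1$ and $\Gamma<\Delta$, and write $K=1+M^2/(\mu^{2/d}\epsilon^{2-2/d})$. The method of \cite[Theorem 4.1]{rz} uses $O(K\ln(2K/\alpha)/\Gamma)$ samples. The expected number used here is
\[
O\Big(\frac K{\Gamma^{1-1/d}\Delta^{1/d}}+\frac{\ln(2/\alpha)}\Gamma\Big).
\]
The bounds on $I$ show that the deterministic guarantees of \cite{rz} are also kept, up to a constant factor in the number of samples.

\item Validation with samples of slowly increasing size is familiar in robust control; see Oishi \cite{oishi}. An additive dependence on $\ln(1/\alpha)$ is known for conversions of mistake-bounded learners; see Littlestone \cite{littlestone} and Schuurmans and Greiner \cite{sg}. Those conversions charge about $1/\Gamma$ samples to each update. What Theorem~\ref{thm.conf} adds is that certification is compatible with the smaller quantity $U$.

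\item Neither term of (\ref{eqn.conf}) can be removed. For the first, see Theorem~\ref{thm.lower}. For the second, let $\epsilon<MR$ and $\Gamma\le1/4$. Consider the two systems on $\R$ in which the constraint function is $M|x\mp R|$ with probability $2\Gamma$, and is zero otherwise. No point is good for both. Suppose a method, not told $P$, certifies a bad point with probability at most $\alpha$ on each of them. Let $\pi$ be the probability that it certifies some point within $s$ samples when it sees only the zero function. Then $(1-2\Gamma)^s\pi\le2\alpha$, so $\pi\le1/2$ for $s\le\ln(1/(4\alpha))/(4\Gamma)$. Thus that many samples are needed even for the trivial system.

\end{enumerate}

\noindent{\bf Proof of Theorem~\ref{thm.conf}:} Condition on $y_i$, and let $e_*$ be the least $e$ with $P\{f_\omega(y_i)>e\}\le\Gamma$. Then $P\{f_\omega(y_i)\ge e_*\}\ge\Gamma$. An incorrect report has $\epsilon_i<e_*$, which means that at most $\Gamma s_i/2$ of the $s_i$ values are at least $e_*$. By the Chernoff bound, this has probability at most $e^{-\Gamma s_i/8}\le\alpha/(2i^2)$. The sum over $i$ is less than $\alpha$.

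Next we bound $I$. In Step 4 of a stage $i<I$, the largest value is at least $\epsilon_i>\epsilon$. As in the proof of Theorem~\ref{thm.upper}, after $N(R)$ such steps every constraint holds to within $\epsilon$, so $I\le N(R)+1$. Now suppose growth holds with $\Gamma<\Delta$, report $i$ is correct, and $y_i\notin X_\Omega$. Then some $\omega$ satisfies $\mu\,\delta(y_i)^d\le f_\omega(y_i)\le\epsilon_i$. So for any $r$, Step 4 of a stage $i<I$ either is a successful far trial, or starts within distance $r$ and reduces $\delta^2$ by more than $(\epsilon/M)^2$. These possibilities occur at most $\lceil G(r)\rceil$ and $N(r)$ times respectively, which gives the second bound on $I$.

It remains to prove (\ref{eqn.conf}). Call a point \emph{very good} if it satisfies (\ref{eqn.goal}) with $\Gamma/4$ in place of $\Gamma$. In stage $i$, batch steps are made from $\tau_i+1$ points. Let $W_i$ be the number of these which are not very good. Every batch has size at least $L$, decided in advance, so Theorem~\ref{thm.upper} applies to the whole sequence of steps. Concavity of $\gamma\mapsto p_\gamma$ gives $p_{\Gamma/4}\ge p_\Gamma/4$, and therefore
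\begin{equation}\label{eqn.Wi}
\E\sum_iW_i\le4U .
\end{equation}

Call stage $i$ \emph{promising} if, conditionally on the earlier stages, $y_i$ is very good with probability at least $1/2$. Let $I_+$ and $I_-$ be the numbers of promising and unpromising stages among $1,\ldots,I$. Let $\Sigma_+$ and $\Sigma_-$ be the corresponding sums of the $n_i$. The number of iterations is at most $2(\Sigma_++\Sigma_-)$.

Consider an unpromising stage, and condition on the earlier stages. Imagine generating all $n_i$ candidates for $y_i$, independently of $\tau_i$. Let $b$ be the number that are not very good, so that $\E b\ge n_i/2$. Candidate number $k\in\{0,\ldots,n_i-1\}$ is actually reached with probability $(n_i-k)/n_i$. Hence
\[
\E W_i\ \ge\ \E\,\frac{1+2+\cdots+b}{n_i}\ \ge\ \frac{(\E b)^2}{2n_i}\ \ge\ \frac{n_i}8 .
\]
Whether stage $i$ is unpromising, and whether $i\le I$, are determined by the earlier stages. So (\ref{eqn.Wi}) gives $\E\Sigma_-\le32U$.

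If $y_i$ is very good, the expected number of sampled values exceeding $\epsilon$ is at most $\Gamma s_i/4$. By Markov's inequality, $\epsilon_i\le\epsilon$ then holds with probability at least $1/2$. Thus a promising stage yields $\epsilon_i\le\epsilon$ with conditional probability at least $1/4$. It follows that $\Prob(I_+>k)\le(3/4)^k$, whence $\E I_+\le4$ and $\E I_+^2\le28$. Finally, $n_1\le n_i\le n_1(2+3\ln i)$, and
\[
I_+\ln I\le I_+\sqrt I\le\tfrac12(I_+^2+I_++I_-).
\]
Since $n_1I_-\le\Sigma_-$, we obtain
\[
\Sigma_+\le n_1I_+(2+3\ln I)\le n_1\big(\tfrac72I_++\tfrac32I_+^2\big)+\tfrac32\Sigma_- .
\]
Hence $\E(\Sigma_++\Sigma_-)\le56n_1+80U$, and (\ref{eqn.conf}) follows. \hfill$\Box$

\end{document}
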